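# On the price of confidence in optimization without function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the query complexity of gradient-only optimization depends on the allowed failure probability $\delta$. For minimizing a smooth star-convex function to accuracy $\varepsilon$, the dimension-free complexity is $\min\{\sqrt{\log(1/\delta)/\varepsilon},\,1/\varepsilon\}$, up to a factor polylogarithmic in $\min\{\log(1/\delta),1/\varepsilon\}$. The lower bound applies to all randomized algorithms. Randomness is therefore not a full substitute for function values, with which $\widetilde O(1/\sqrt\varepsilon)$ queries always suffice. For finding stationary points in one dimension, we prove the same square-root law up to constant factors.

## 1 Introduction

Many optimization methods evaluate the gradient of the objective and never its value. Chewi, Bubeck and Salim (2023) showed that this has a cost already on the real line. There, an $\varepsilon$-stationary point of a smooth function takes $\Theta(1/\varepsilon^2)$ gradient queries deterministically, $\Theta(1/\varepsilon)$ with randomness, and $\Theta(\log(1/\varepsilon))$ with function values. They asked how much randomness helps in higher dimension.

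For general smooth functions, the effect is confined to low dimension. It persists in the plane (Zhou, Sugiyama and Suzuki, 2026). From dimension seven on, gradient descent (GD) is optimal even given both randomness and values (Zhou, Liu and Suzuki, 2026).

The question returns in high dimension when the objective has enough structure for Nesterov acceleration. A differentiable $f:\mathbb R^d\to\mathbb R$ is *star-convex* (Nesterov and Polyak, 2006) if it has a minimizer $x^\star$ with
$$f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle\qquad\text{for all }x .$$
On smooth star-convex functions, GD reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps. A line search that uses function values lowers this to $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ (Hinder, Sidford and Sohoni, 2020). Random momentum lowers it to $O(\varepsilon^{-1/2})$ using gradients alone (Wang and Wibisono, 2023).

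This suggests that coin flips can simply replace function values. However, the first guarantee always holds, while the second holds with constant probability. We show that this difference is unavoidable, and we quantify it.

| Task | Oracle | Queries for failure probability $\delta$ | Reference |
|---|---|---|---|
| Convex minimization | $1^{\rm st}$ | $O(\varepsilon^{-1/2})$ | Nesterov (2018) |
| Star-convex minimization | $0^{\rm th}+1^{\rm st}$ | $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ | Hinder et al. (2020) |
| Star-convex minimization | $1^{\rm st}$ | $\widetilde\Theta(\min\{\sqrt{\log(1/\delta)/\varepsilon},\,1/\varepsilon\})$ | Theorems 3 and 4 |
| Stationary point, $d=1$ | $1^{\rm st}$ | $\Theta(\min\{\sqrt{\log(1/\delta)}/\varepsilon,\,1/\varepsilon^2\})$ | Theorem 2 |

*Table 1. The notation $\widetilde\Theta$ hides a factor $\log^5\min\{\log(1/\delta),1/\varepsilon\}$ in the lower bound only.*

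**Our contributions.** Our results are the last two rows of Table 1. They have the following consequences.

- **A dimension-free separation for randomized algorithms.** Without function values, reliable acceleration costs an extra factor of about $\sqrt{\log(1/\delta)}$. No such factor arises with values, or for convex functions. As $\delta$ decreases, the complexity passes through every exponent between Nesterov's and that of GD. The endpoint $\delta=0$ covers deterministic algorithms.
- **One algorithm for all confidence levels.** A simple momentum method, which is not given $\delta$, has error $O(\log(2/\delta)/N^2)$ after $N$ queries. Independent repetition would only give $O(\log^2(2/\delta)/N^2)$, even if one could tell which run had succeeded.
- **A common law.** In both problems, the complexity is essentially $\min\{\sqrt{D\log(1/\delta)},D\}$, where $D$ is the complexity of GD. In dimension one, this joins the two gradient-only bounds of Chewi et al. (2023) into a single formula.

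**Related works.** Star-convexity is the basic case of quasar-convexity, which arises in learning linear dynamical systems (Hardt, Ma and Recht, 2018). Wang and Wibisono (2023) use the continuized method of Even et al. (2021), and their probabilistic error bound is proportional to $1/\delta$. See Hermant et al. (2025) for refinements. Hermant et al. (2024) obtain deterministic acceleration for strongly quasar-convex functions under an extra bound on negative curvature. We know of no earlier lower bound for randomized gradient-only star-convex minimization that exceeds the convex one. Jordan et al. (2023) study the roles of randomness and values in nonsmooth optimization.

Several of our tools are borrowed. Hiding increases of the objective between queries is the idea of Chewi et al. (2023). The quadratic chain is due to Nesterov (2018). Random rotations and the soft projection of distant queries follow Woodworth and Srebro (2017) and Carmon et al. (2020). Kunsch and Rudolf (2019) prove analogous confidence laws for numerical integration.

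Sampling a gradient on a segment to estimate a difference of values appears in Zhang et al. (2020) and Cutkosky et al. (2023). Bounding a martingale's variance by the process itself is in the spirit of Harvey et al. (2019). Our main new ingredient is a hierarchy of long-range couplings, each hidden by its own sparse random staircase.

**Conventions and notation.** We call $f$ *$\beta$-smooth* when $\nabla f$ is $\beta$-Lipschitz. Algorithms are measurable, may be randomized, and may query and output arbitrary points. The letters $c,C$ denote positive absolute constants. Logarithms are natural, and $\log(1/0)=\infty$.

## 2 Results

This section states the theorems and describes the constructions. Complete proofs are in Appendix A.

Let $\mathscr C_{\rm star}(\varepsilon,\delta)$ be the least $N$ with the following property. In every dimension, some algorithm with $N$ gradient queries outputs $\hat x$ such that
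$$\mathbb P\{f(\hat x)-f(x^\star)>\varepsilon\}\le\delta$$
for every $1$-smooth star-convex $f$ with $\|x^\star\|\le1$. Smoothness $\beta$ and radius $R$ reduce to this case by passing to $f(Rx)/(\beta R^2)$, which replaces $\varepsilon$ with $\varepsilon/(\beta R^2)$.

Define $\mathscr C_{\rm stat}(\varepsilon,\delta)$ in the same way for the task of finding $\hat x$ with $|f'(\hat x)|<\varepsilon$, where $f:\mathbb R\to\mathbb R$ is $1$-smooth and $f(0)-\inf f\le1$.

Both lower bounds approximate a given function by a random staircase.

**Lemma 1.** *Let $m\ge1$ and $1\le\kappa\le n$ be integers. Let $\Psi$ be $G$-Lipschitz on a compact interval $J$ of length $mw$. There is a random smooth function $S:\mathbb R\to\mathbb R$, constant on each side of $J$ and equal to $\Psi$ at the endpoints of $J$, with the following properties.*

1. *Always, $|S-\Psi|\le Gw$ on $J$, $\ |S'|\le CGn/\kappa$, and $|S''|\le CGn^2/(\kappa w)$.*
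2. *For any fixed $n$ points, with probability at least $2^{-\kappa}$, the function $S$ is constant on the $w/(16n)$-neighborhood of each point.*

### 2.1 Stationary points in one dimension

Consider a function of slope $-\varepsilon$ that regains its height through $\kappa$ rises in each period of length $1/\varepsilon$. Smoothness allows each rise to have width about $\kappa^{-1/2}$, so there are about $\sqrt\kappa/\varepsilon$ places to put one. An algorithm that inspects a small fraction of these places misses all the rises with probability at least $2^{-\kappa}$. Stratified sampling matches this bound.

**Theorem 2.** *For all sufficiently small $\varepsilon>0$ and $\delta\ge0$,*
$$\mathscr C_{\rm stat}(\varepsilon,\delta)=\Theta\Bigl(\min\Bigl\{\frac{\sqrt{\log(1/\delta)}}{\varepsilon},\ \frac1{\varepsilon^2}\Bigr\}\Bigr).$$

### 2.2 Lower bound for randomized algorithms

Fix integers $\ell,Q\ge1$, and set
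$$K=2^\ell,\qquad T=KQ,\qquad \theta=\frac1{8\ell}.$$
We build a function of $z\in\mathbb R^T$ that is minimized at $0$. Coordinates that the algorithm has not discovered will be close to $1$.

Put $z_0=0$. Call $y_j=z_{jQ}$ the $j$-th *checkpoint*, and write $y=(y_1,\dots,y_K)$. A *link of level $r$* is a pair $(i,j)$ with $1\le i<j\le K$, $j-i=2^r$ and $2^r\mid i$. The possible levels are $0,\dots,\ell-1$.

For a small absolute constant $\eta\in(0,1]$, to be fixed later, let
$$J=[\tfrac1{80},\,1-\theta],\qquad m=\lceil\ell^3/\eta\rceil,\qquad w=\frac{|J|}m,\qquad \tau=\frac w{32T}.$$

**Charging slow transitions.** Nesterov's chain releases one coordinate per query, but it assigns little energy to a profile that climbs slowly from $0$ to $1$. We charge such profiles by comparing distant checkpoints.

Take a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $J$, equals $1$ on $[\frac1{40},1-2\theta]$, and has $|\phi'|\le C\ell$ and $|\phi''|\le C\ell^2$. Let $H_0(a,b)=b^2\phi(a/b)$ for $b>0$, and $H_0(a,b)=0$ otherwise. Define the convex set of nearly increasing profiles
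$$\mathcal K=\{y\in\mathbb R^K:\ y_j\le1+\theta/8\text{ for all }j,\quad y_i\le y_j+\theta/4\text{ for all }i<j\},$$
and put
$$F_0(z)=Q\sum_{s=1}^T(z_s-z_{s-1}-2\tau)_+^2+\ell\operatorname{dist}(y,\mathcal K)^2+\sum_{\text{links }(i,j)}H_0(y_i,y_j).$$
This function is star-convex, and we will show that it is at least $1/100$ whenever some checkpoint is at least $1/2$. However, the derivative of $H_0(y_i,y_j)$ in $y_j$ discloses a direction far ahead in the chain.

**Hiding the links.** Define
$$\Phi(a)=\int_0^a\frac{2\phi(u)}u\,du,\qquad \Psi=\Phi-\phi,\qquad H_1(a,b)=\Phi(a)-\Psi(a/b).$$
The functions $H_0$ and $H_1$ agree to first order on the line $b=1$. In $H_1$, the variable $b$ appears only through $\Psi(a/b)$, which we replace by a staircase. Its steps are steep, but a function of $a/b$ has zero derivative along rays from the minimizer. Hence the steepness does not harm star-convexity.

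For each link $I$ of level $r$, independently draw $S_I$ from Lemma 1, applied to $\Psi$ on $J$ with $n=2^rQ$ and $\kappa=2^r$. Take two smooth cutoffs with values in $[0,1]$:

- $\omega$ equals $1$ on $[1-\tau,1+\tau]$, vanishes outside $[1-2\tau,1+2\tau]$, and has $|\omega'|\le C/\tau$ and $|\omega''|\le C/\tau^2$;
- $\chi$ is fixed, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.

Set
$$P_I(a,b)=\omega(b)\,(H_1-H_0)(a,b)+\chi(b)\,(\Psi-S_I)(a/b),$$
$$F(z)=F_0(z)+\sum_{\text{links }I=(i,j)}P_I(y_i,y_j).$$
By construction,
$$H_0(a,b)+P_I(a,b)=\Phi(a)-S_I(a/b)\qquad\text{when }|b-1|\le\tau. \tag{1}$$

Unless a query lands on a step, its gradient therefore reveals neither the later checkpoint nor anything about $S_I$. A link of level $r$ must stay hidden for only $2^rQ$ queries, after which the chain could have reached its far end anyway. All links stay hidden for long enough with probability about $2^{-\ell K}$ or more.

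Stretching the coordinates to make $F$ $O(1)$-smooth puts the minimizer at squared distance $O(\ell^5KQ^2)$. Thus $T=KQ$ queries leave a normalized error of order $K/(\ell^5T^2)$.

**Theorem 3.** *Let $\varepsilon>0$ and $\delta\ge0$ be sufficiently small, and put $\Lambda=\min\{\log(1/\delta),1/\varepsilon\}$. Then*
$$\mathscr C_{\rm star}(\varepsilon,\delta)\ge\frac{c}{\log^5\Lambda}\sqrt{\frac\Lambda\varepsilon}\,.$$
*The hard functions have dimension polynomial in $1/\varepsilon$.*

### 2.3 A near-optimal randomized algorithm

The continuized method uses exponentially distributed waiting times between gradient queries. We instead draw the extrapolation length from a bounded interval, and compensate through the size of the dual step. Let $\Pi$ be the projection onto the unit ball.

> **Algorithm 1: UniformMomentum$(n)$**
>
> Set $x\gets0$, $v\gets0$, $A\gets1$. Repeat $n$ times:
>
> 1. Set $\sigma\gets1/(2\sqrt A)$ and draw $s\sim\mathrm{unif}([0,\sigma])$.
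> 2. Set $q\gets x+s(v-x)$ and query $g\gets\nabla f(q)$.
> 3. Set $\alpha\gets A(\sigma-s)/(1-s)$.
> 4. Update $x\gets q-g$, $\ v\gets\Pi(v-\alpha g)$, $\ A\gets A+\alpha$.
>
> Then take $n$ steps of GD from $x$ with step size $1$, and output the last point $\hat x$.

This choice of $\alpha$ makes the error due to non-convexity a martingale difference. Its variance is paid for by the descent of the gradient step, which yields an exponential supermartingale.

**Theorem 4.** *Let $f$ be $1$-smooth and star-convex with $\|x^\star\|\le1$. Algorithm 1 makes $2n$ queries and always satisfies $f(\hat x)-f(x^\star)\le2/n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\hat x)-f(x^\star)\le\frac{C\log(2/\delta)}{n^2}.$$
*In particular, $\mathscr C_{\rm star}(\varepsilon,\delta)\le C\sqrt{\Lambda/\varepsilon}$ in the setting of Theorem 3.*

## 3 Conclusion

Randomness can replace function values in accelerated star-convex optimization, at a price of about $\sqrt{\log(1/\delta)}$. The mechanism is the one that governs stationary points on the line, repeated at every scale of a high-dimensional chain. Three questions remain.

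- Theorems 3 and 4 do not match exactly: they differ by the factor $\log^5\Lambda\le(\log\log(1/\delta))^5$. **Can this factor be removed?**
- We bound the failure probability, and not the amount of randomness consumed. **How many random bits does gradient-only acceleration require?**
- **What is the joint dependence on $\delta$ and $\gamma$ for $\gamma$-quasar-convex functions?**

## Appendix A. Proofs

### A.1 Preliminaries

Let $f$ be $1$-smooth and star-convex with $f(x^\star)=0$, and let $x^+=x-\nabla f(x)$. Smoothness gives $f(x^+)\le f(x)-\frac12\|\nabla f(x)\|^2$. Therefore
$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2f(x)+\|\nabla f(x)\|^2\le\|x-x^\star\|^2-2f(x^+). \tag{2}$$
Summing shows that $n$ steps of GD from $x$ reach a value at most $\|x-x^\star\|^2/(2n)$.

If $p$ is the squared distance to a closed convex set containing $x^\star$, then $p$ is $2$-smooth. With $\bar x$ the projection of $x$ onto that set,
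$$\langle\nabla p(x),x-x^\star\rangle=2\|x-\bar x\|^2+2\langle x-\bar x,\bar x-x^\star\rangle\ge2p(x). \tag{3}$$

We also use the standard spherical cap bound. If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|\le1$, then $\mathbb P\{|\langle u,e\rangle|\ge t\}\le2\exp(-kt^2/2)$.

**Proof of Lemma 1.** Divide $J$ into $m$ strata of length $w$, and each stratum into $8n$ equal cells. Independently in each stratum, select a uniformly random set of $\kappa$ cells.

Let $S$ agree with $\Psi$ at the endpoints of the strata and be constant on each unselected cell. On each selected cell, let $S$ change by a $1/\kappa$ fraction of the increment of $\Psi$ over the stratum. For this change, use a rescaled copy of one fixed smooth monotone step whose derivatives vanish at both ends.

On each stratum, $S$ lies between the two endpoint values of $\Psi$, so $|S-\Psi|\le Gw$. Each step has height at most $Gw/\kappa$ and width $w/(8n)$. This gives the derivative bounds.

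The $n$ neighborhoods meet the interiors of at most $2n$ cells. Suppose $b_k$ of these cells lie in stratum $k$. The probability that none is selected equals
$$\prod_{k}\prod_{i=0}^{\kappa-1}\Bigl(1-\frac{b_k}{8n-i}\Bigr)\ge\Bigl(1-\frac{\sum_kb_k}{7n}\Bigr)^\kappa\ge2^{-\kappa}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

*Upper bound.* GD gives $O(1/\varepsilon^2)$ with no failures. For the other term, query $0$. Unless $0$ is a solution, we may assume by reflection that $f'(0)\le-\varepsilon$.

Divide $[0,2/\varepsilon]$ into $n$ cells of length $h=2/(\varepsilon n)$, and query one independent uniform point in each. It suffices to find a point with $f'>-\varepsilon$. Such a point is either a solution or has positive derivative, and in the latter case bisection finishes in $O(\log(1/\varepsilon))$ queries.

Let $p_i$ be the fraction of cell $i$ on which $f'>-\varepsilon$. If some $p_i=1$, we succeed almost surely. Otherwise every cell contains a point with $f'+\varepsilon\le0$, so $f'+\varepsilon\le h$ on every cell. Hence
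$$1\le f(2/\varepsilon)-f(0)+2=\int_0^{2/\varepsilon}(f'+\varepsilon)\le h^2\sum_ip_i .$$
The failure probability is $\prod_i(1-p_i)\le\exp(-\varepsilon^2n^2/4)$. Take $n=\lceil2\sqrt{\log(1/\delta)}/\varepsilon\rceil$.

*Lower bound.* For a small absolute constant $c$, let
$$\kappa=\bigl\lfloor\min\{\log(1/\delta),\,c^2/\varepsilon^2\}\bigr\rfloor,\qquad n=\lfloor c\sqrt\kappa/\varepsilon\rfloor\ge\kappa .$$
Apply Lemma 1 with $J=[0,1/\varepsilon]$, $m=1$ and $\Psi(x)=\varepsilon x$. Let $f$ be the periodic extension of $S-\Psi$ from $J$. Then $f(0)=0$, $|f|\le1$, and $|f''|\le C\varepsilon^2n^2/\kappa\le1$.

Fix the coins of an algorithm with $n-1$ queries, and answer every query with $-\varepsilon$. Its queries and output are then $n$ fixed points, which we reduce modulo $1/\varepsilon$. With probability at least $2^{-\kappa}>\delta$ over $S$, the true derivative is $-\varepsilon$ at all of them, and the algorithm fails. Averaging over the coins gives a fixed $f$ on which the failure probability exceeds $\delta$. $\blacksquare$

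### A.3 Proof of Theorem 3

The parameters of Section 2.2 satisfy
$$\frac{\eta}{4\ell^3}\le w\le\frac\eta{\ell^3},\qquad \tau\le\min\Bigl\{\frac\theta8,\ \frac\eta{\ell^4},\ \frac1{20Q}\Bigr\}.$$
Both $\Phi$ and $\Psi$ vanish to the left of $J$, and both equal $\Phi(1)$ to the right of $J$. Their first and second derivatives are $O(\ell)$ and $O(\ell^2)$.

The function $H_0$ is $2$-homogeneous and smooth away from the origin. With $u=a/b$, its second derivatives for $b>0$ are $\phi''$, $\ \phi'-u\phi''$, and $2\phi-2u\phi'+u^2\phi''$. Hence $H_0$ is $C\ell^2$-smooth.

We first bound the corrections.

**Lemma 5.** *For a link $I$ of level $r$, the following hold with $C$ independent of $\eta$.*

1. *$P_I$ vanishes outside $\Omega=\{(a,b):\ b\ge\frac12,\ 0\le a\le b-\frac\theta2\}$.*
2. *$|P_I|\le C\eta/\ell^2$ and $|a\,\partial_aP_I+b\,\partial_bP_I|\le C\eta/\ell^2$.*
3. *$P_I$ is $C\eta^{-1}\ell^42^rQ^2$-smooth.*

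**Proof.** Both cutoffs vanish for $b<\frac12$, so let $b\ge\frac12$. If $a<0$, every term vanishes. If $a>b-\theta/2$, then $a/b>1-\theta$, so $H_0(a,b)=0$ and $(\Psi-S_I)(a/b)=0$. If moreover $\omega(b)\ne0$, then $a>1-2\tau-\theta/2\ge1-\theta$, and so $H_1(a,b)=0$. This proves the first claim.

On the line $b=1$, both $H_0$ and $H_1$ equal $\phi(a)$, and both have $b$-derivative $2\phi(a)-a\phi'(a)$. Their Hessians are $O(\ell^2)$ for $|b-1|\le2\tau$. On this strip, $H_1-H_0$ is therefore $O(\ell^2\tau^2)$, with gradient $O(\ell^2\tau)$. It follows that $\omega\cdot(H_1-H_0)$ has value and gradient $O(\ell^2\tau)=O(\eta/\ell^2)$, and Hessian $O(\ell^2)$. It is supported in $[0,2]^2$.

Now let $D=\Psi-S_I$, which is supported in $J$. Lemma 1 gives
$$|D|\le C\ell w\le C\eta/\ell^2,\qquad |D'|+|D''|\le C\eta^{-1}\ell^42^rQ^2 .$$
Since $a/b$ is constant along rays,
$$(a\partial_a+b\partial_b)\bigl[\chi(b)D(a/b)\bigr]=b\chi'(b)D(a/b)=O(\eta/\ell^2).$$
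Finally, the first two derivatives of $a/b$ are bounded on $\Omega$. The last two claims follow. $\blacksquare$

The next lemma shows that the links catch every transition that the chain misses.

**Lemma 6.** *If $\max_jy_j\ge\frac12$, then $F_0(z)\ge\frac1{100}$.*

**Proof.** All terms of $F_0$ are nonnegative. If some $y_j>2$, the distance term suffices. We may therefore assume that all $y_j\le2$, and also that $H_0(y_i,y_j)<\frac1{16}$ for every link.

Call an index $i$ *low* if $y_i\le\frac1{20}$. In particular, $0$ is low. For a link $(i,j)$ with $y_j\ge\frac14$, the ratio $y_i/y_j$ cannot lie in $[\frac1{40},1-2\theta]$. Hence
$$\text{either }i\text{ is low},\qquad\text{or }y_i\ge(1-2\theta)\,y_j. \tag{4}$$

Start from an index $j$ with $y_j\ge\frac12$, and let $i$ be $j$ minus the largest power of two dividing $j$. If $i$ is not low, replace $j$ by $i$ and repeat. After at most $\ell$ replacements, we have a dyadic interval $[i,j]$ whose left endpoint is low.

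Now bisect this interval. If the midpoint is low, make it the new $i$. Otherwise make it the new $j$. After at most $\ell$ bisections, $i=j-1$.

Every change of $j$ follows a link to an index that is not low. By (4) and induction, throughout the process
$$y_j\ge\tfrac12(1-2\theta)^{2\ell}\ge\tfrac12(1-4\theta\ell)=\tfrac14 .$$
At the end, $y_j-y_{j-1}\ge\frac15$. By Cauchy–Schwarz, the $Q$ chain terms between these two checkpoints contribute at least $(\frac15-2\tau Q)^2\ge\frac1{100}$. $\blacksquare$

**Lemma 7.** *If $\eta$ is a sufficiently small absolute constant, then for every choice of the staircases and every $z$,*
$$\tfrac34F_0(z)\le F(z)\le\langle\nabla F(z),z\rangle .$$
*In particular, $F$ is star-convex with minimum $F(0)=0$.*

**Proof.** We have $\langle\nabla F_0(z),z\rangle\ge2F_0(z)$. This is immediate for the chain, follows from (3) for the distance term, and is Euler's identity for $H_0$. If all $y_j<\frac12$, then $F=F_0$ near $z$ and we are done. Otherwise $F_0(z)\ge\frac1{100}$.

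Call a link $(i,j)$ *active* if $(y_i,y_j)\in\Omega$. We count the active links. Let $\bar y$ be the projection of $y$ onto $\mathcal K$, and call $j$ *bad* if $|y_j-\bar y_j|>\theta/16$. There are at most $256\|y-\bar y\|^2/\theta^2$ bad indices, and each belongs to at most two links per level.

An active link with no bad endpoint satisfies
$$\bar y_j\ge\bar y_i+3\theta/8,\qquad -\theta/16\le\bar y_i\le1+\theta/8 .$$
If $(i',j')$ is a later link of the same level, then $i'\ge j$, so $\bar y_{i'}\ge\bar y_j-\theta/4\ge\bar y_i+\theta/8$. Each level thus has at most $9/\theta$ active links with no bad endpoint. The total number of active links is at most
$$\ell\Bigl(\frac9\theta+\frac{512\,\|y-\bar y\|^2}{\theta^2}\Bigr)\le C\ell^2\bigl(1+\ell\operatorname{dist}(y,\mathcal K)^2\bigr)\le C\ell^2F_0(z).$$

By Lemma 5, both $|F-F_0|$ and $|\langle\nabla(F-F_0),z\rangle|$ are at most $C\eta F_0$. Choose $\eta$ so that $C\eta\le\frac14$. Then $\frac34F_0\le F\le\frac54F_0$, while $\langle\nabla F,z\rangle\ge\frac74F_0$. $\blacksquare$

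Fix this $\eta$. We now embed $F$ in $\mathbb R^d$. Let $\nu(j)$ be the largest power of two dividing $j$. Define positive weights by
$$\rho_{jQ}^2=\ell^4Q^2\nu(j),\qquad \rho_s^2=Q\quad\text{if }Q\nmid s .$$
For an orthonormal family $U=(u_1,\dots,u_T)$, set
$$z_s(x)=1-\frac{\langle u_s,x\rangle}{\rho_s},\qquad g(x)=F(z(x)),\qquad x^\star=\sum_s\rho_su_s,\qquad R=\|x^\star\| .$$

**Lemma 8.** *The function $g$ is $C$-smooth and star-convex with minimum $g(x^\star)=0$. Moreover, $R^2\le3\ell^5KQ^2$.*

**Proof.** Star-convexity is preserved by the affine substitution. The gradient of $F$ is Lipschitz, and for almost every $z$ and all $\xi\in\mathbb R^T$,
$$|\xi^\top\nabla^2F(z)\,\xi|\le8Q\|\xi\|^2+2\ell\sum_j\xi_{jQ}^2+C\ell^4Q^2\sum_{\text{links }(i,j)}(j-i)\,(\xi_{iQ}^2+\xi_{jQ}^2).$$
An index $j$ belongs to at most two links of each length $2^r\le\nu(j)$, and to no longer link. The right side is therefore at most $C\sum_s\rho_s^2\xi_s^2$, which proves smoothness. The bound on $R$ follows from $\sum_{j\le K}\nu(j)=K(1+\ell/2)$. $\blacksquare$

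We now show that the links remain hidden.

**Lemma 9.** *There is a dimension $d$, polynomial in $T$, with the following property. For any algorithm that makes $T-1$ gradient queries, and whose queries and output $\hat x$ have norm at most $3R$, some choice of $U$ and $(S_I)$ gives*
$$\mathbb P\{g(\hat x)\ge\tfrac3{400}\}\ge2^{-\ell K-1}.$$

**Proof.** Draw $U$ uniformly and independently of the staircases. By averaging, it suffices to prove the bound for a deterministic algorithm and this random instance.

*An auxiliary run.* For $1\le t\le T$, define $F^{(t)}(z_1,\dots,z_t)$ as the sum of the following terms:

- the chain terms with $s\le t$;
- $\ell\operatorname{dist}((y_1,\dots,y_k),\mathcal K_k)^2$, where $k=\lfloor t/Q\rfloor$ and $\mathcal K_k\subset\mathbb R^k$ is defined by the same inequalities as $\mathcal K$ (this term is zero if $k=0$);
- $(H_0+P_I)(y_i,y_j)$ for each link $I=(i,j)$ with $jQ\le t$;
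- $\Phi(y_i)$ for each link $(i,j)$ with $iQ\le t<jQ$.

Run the algorithm, answering its $t$-th query $x_t$ with the gradient of $x\mapsto F^{(t)}(z(x))$. Call its output $x_T$. In this run, $x_t$ depends only on $u_1,\dots,u_{t-1}$ and on the staircases of links with $jQ<t$.

Let $\mathcal A$ be the event that $|\langle u_s,x_t\rangle|<\tau$ for all $1\le t\le s\le T$. For a link $I=(i,j)$, let $\mathcal B_I$ be the event that $S_I$ is constant on the $2\tau$-neighborhood of $y_i(x_t)$ for each $t$ with $iQ\le t<jQ$.

*Probability of these events.* Condition on $U$, and reveal the staircases in order of their right endpoints. For a link $I$ of level $r$, the $2^rQ$ points that define $\mathcal B_I$ are determined before $S_I$ is revealed. Also, $2\tau\le w/(16\cdot2^rQ)$. By Lemma 1, $\mathcal B_I$ has conditional probability at least $2^{-2^r}$. There are at most $K/2^r$ links of level $r$, so
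$$\mathbb P\Bigl(\bigcap_I\mathcal B_I\Bigr)\ge2^{-\ell K}.$$

Given all staircases and $u_1,\dots,u_{t-1}$, the point $x_t$ is fixed. Each $u_s$ with $s\ge t$ is then uniform on the unit sphere of a subspace of dimension at least $d-T$. The cap bound gives
$$\mathbb P(\mathcal A^{\mathsf c})\le2T^2\exp\Bigl(-\frac{(d-T)\tau^2}{18R^2}\Bigr)\le2^{-\ell K-1}$$
for a suitable $d$ polynomial in $T$. Hence all the events hold together with probability at least $2^{-\ell K-1}$.

*The auxiliary run is the true run.* On these events, $|z_s(x_t)-1|<\tau$ for all $s\ge t$, because $\rho_s\ge1$. We claim that $F-F^{(t)}$ is constant near $z(x_t)$. There are four kinds of terms to check.

1. Chain terms with $s>t$ vanish, since $z_s-z_{s-1}<2\tau$.
2. The two distance terms agree. Truncation maps $\mathcal K$ into $\mathcal K_k$. Conversely, appending coordinates within $\theta/8$ of $1$ to a point of $\mathcal K_k$ gives a point of $\mathcal K$.
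3. A link with $iQ>t$ contributes zero by (1), because both $y_i$ and $y_i/y_j$ exceed $1-\theta$.
4. A link with $iQ\le t<jQ$ contributes $\Phi(y_i)-S_I(y_i/y_j)$, again by (1). If $|y_i|\le\frac32$, then $|y_i/y_j-y_i|<2\tau$, so the staircase term is locally constant by $\mathcal B_I$. Otherwise $y_i/y_j\notin[0,1]$, and it is again locally constant.

Thus every auxiliary answer equals $\nabla g(x_t)$. By induction on $t$, the true run has the same queries and the same output. Finally, $y_K(x_T)=z_T(x_T)>\frac12$, so Lemmas 6 and 7 give $g(x_T)\ge\frac3{400}$. $\blacksquare$

**Proof of Theorem 3.** We first remove the restriction on the norms of the queries. Fix a smooth positive function $\psi$ on $[0,\infty)$ with $\psi=1$ on $[0,2]$, $\psi(t)=3/t$ for $t\ge4$, and $t\psi(t)\le3$ everywhere. Let $\pi(x)=\psi(\|x\|/R)\,x$. Uniformly in the dimension,
$$\|\pi(x)\|\le3R,\qquad\|D\pi(x)\|\le C\min\{1,R/\|x\|\},\qquad\|D^2\pi(x)\|\le C/R .$$
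For a large absolute constant $\lambda$, define
$$f(x)=g(\pi(x))+\lambda\,(\|x\|-R)_+^2 .$$
On the ball of radius $3R$, Lemma 8 gives $0\le g\le CR^2$ and $\|\nabla g\|\le CR$. Hence $f$ is $C$-smooth, and $f\ge0=f(x^\star)$.

For $\|x\|\le2R$, both summands of $f$ satisfy the star-convexity inequality. For $\|x\|>2R$, inequality (3) and the bounds above give
$$\langle\nabla f(x),x-x^\star\rangle-f(x)\ge\lambda R^2-CR^2\ge0,$$
where $C$ does not depend on $\lambda$. So $f$ is star-convex.

A gradient query to $f$ at $x$ can be simulated by one gradient query to $g$ at $\pi(x)$, and $f(\hat x)\ge g(\pi(\hat x))$. Lemma 9 therefore applies to every algorithm for $f$. After rescaling, we obtain an absolute constant $c_0\in(0,\frac12]$ such that
$$\varepsilon\le\frac{c_0}{\ell^5KQ^2}\quad\text{and}\quad\delta<2^{-\ell K-1}\qquad\Longrightarrow\qquad\mathscr C_{\rm star}(\varepsilon,\delta)\ge KQ. \tag{5}$$

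It remains to choose the parameters. Let $\ell$ be the largest integer with $\ell^52^\ell\le c_0\Lambda$. Since $\Lambda$ is large, $\ell\ge1$. Put
$$Q=\Bigl\lfloor\sqrt{c_0/(\varepsilon\ell^5K)}\Bigr\rfloor,$$
which is at least $1$ because $\Lambda\le1/\varepsilon$. We also have $\ell K+1\le2c_0\Lambda\le\log(1/\delta)$, so (5) applies. Maximality of $\ell$ gives $c_0\Lambda<64\,\ell^5K$. Therefore
$$\mathscr C_{\rm star}(\varepsilon,\delta)\ge KQ\ge\frac12\sqrt{\frac{c_0K}{\varepsilon\ell^5}}\ge\frac{c_0}{16\,\ell^5}\sqrt{\frac\Lambda\varepsilon}\,.$$
Since $\ell\le\log_2\Lambda$ and $T\le1/\varepsilon$, the theorem follows. $\blacksquare$

### A.4 Proof of Theorem 4

Assume that $f(x^\star)=0$. The point $v$ always lies in the unit ball, so $\|v-x^\star\|\le2$. Each query $q$ is a convex combination of $x$ and $v$. By (2) and induction, $\|x-x^\star\|\le2$ throughout, and hence $\|v-x\|\le4$. The final GD phase does not increase $f$, and by (2) it ends at a value at most $2/n$.

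For the momentum phase, define
$$\mathcal E=Af(x)+\tfrac12\|v-x^\star\|^2 .$$
Initially, $\mathcal E\le1$.

**Lemma 10.** *The process $\exp(\mathcal E/250)$ is a supermartingale.*

**Proof.** Condition on the current $(x,v,A)$. For $s\in[0,\sigma]$, write
$$q_s=x+s(v-x),\qquad h(s)=f(q_s),\qquad G(s)=\sqrt A\,\|\nabla f(q_s)\| .$$
With $g=\nabla f(q_s)$, star-convexity gives $\langle g,v-x^\star\rangle\ge h(s)+(1-s)h'(s)$. Projection does not increase the distance to $x^\star$, and $\alpha(1-s)=A(\sigma-s)$. Marking updated quantities with $+$, we obtain
$$\tfrac12\|v^+-x^\star\|^2\le\tfrac12\|v-x^\star\|^2-\alpha h(s)-A(\sigma-s)h'(s)+\tfrac12\alpha^2\|g\|^2 .$$
Smoothness gives $A^+f(x^+)\le(A+\alpha)h(s)-\frac12A\|g\|^2$. Also $0\le\alpha\le A\sigma$, so $\alpha^2\le A/4$. Adding the two inequalities yields
$$\mathcal E^+-\mathcal E\le Z:=X-\tfrac38G(s)^2,\qquad X:=A\bigl[h(s)-h(0)-(\sigma-s)h'(s)\bigr].$$

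Integration by parts shows that $\mathbb EX=0$. Since $\|v-x\|\le4$, we have $A\sigma|h'|\le2G$, and so
$$|X|\le2\,\mathbb EG+2G(s).$$
By smoothness, the oscillation of $G$ on $[0,\sigma]$ is at most $4\sqrt A\,\sigma=2$. We distinguish two cases.

If $\min G\ge12$, then $Z\le4G(s)+4-\frac38G(s)^2\le0$ for every $s$.

Otherwise $G\le14$ on $[0,\sigma]$, and $|Z|\le2\,\mathbb EG+\frac{29}4G(s)$. Thus $|Z|\le130$ and $\mathbb EZ^2\le86\,\mathbb EG^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\,e^{Z/250}\le1+\frac1{250}\Bigl(-\frac38+\frac{86}{250}\Bigr)\mathbb EG^2\le1.\qquad\blacksquare$$

**Proof of Theorem 4.** Let $u=\log(2/\delta)$. If $u>n/8$, the deterministic bound $2/n\le16u/n^2$ suffices. Assume that $u\le n/8$.

By Lemma 10 and Markov's inequality, $\mathcal E\le1+250u$ at the end of the momentum phase, except with probability $\delta/2$.

It remains to bound $A$ from below. Whenever $s\le\sigma/2$, we have $\alpha\ge\sqrt A/4$. Since $A\ge1$, this gives $\sqrt{A^+}\ge\sqrt A+\frac1{10}$. These events are independent and have probability $\frac12$. By Hoeffding's inequality, at least $n/4$ of them occur, except with probability $e^{-n/8}\le\delta/2$. In that case $A\ge n^2/1600$.

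Hence, with probability at least $1-\delta$,
$$f(\hat x)\le\frac{\mathcal E}{A}\le\frac{1600\,(1+250u)}{n^2}\le\frac{C\log(2/\delta)}{n^2}.\qquad\blacksquare$$
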